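\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\T}{^\top}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tX}{\underline{\mathbf{X}}}
\newcommand{\tY}{\underline{\mathbf{Y}}}
\newcommand{\MA}{\mathbf{A}}
\newcommand{\MB}{\mathbf{B}}
\newcommand{\MC}{\mathbf{C}}
\newcommand{\MG}{\mathbf{G}}
\newcommand{\MH}{\mathbf{H}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\MP}{\mathbf{P}}
\newcommand{\MQ}{\mathbf{Q}}
\newcommand{\MS}{\mathbf{S}}
\newcommand{\MX}{\mathbf{X}}
\newcommand{\MY}{\mathbf{Y}}
\newcommand{\MZ}{\mathbf{Z}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\wh}[1]{\widehat{#1}}
\DeclareMathOperator{\rank}{rank}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}

\title{Hyperspectral Super-Resolution: An Elementary Proof of\\ Coupled Block-Term Identifiability}
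\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyperspectral super-resolution (HSR) reconstructs a super-resolution image (SRI) from two degraded copies of it, a hyperspectral image (HSI) and a multispectral image (MSI). Zhang, Fu, Huang and Wang showed that the SRI and its latent factors are identifiable when the SRI has a generic \emph{block-term decomposition} (BTD) whose dimensions satisfy a Kruskal-type inequality. However, their proof leaves the main difficulty to De Lathauwer's uniqueness theorem for the BTD. In this work, we prove their theorem from first principles. Each abundance map is identified from just two linear combinations of the MSI bands, using Sylvester's rank inequality. The argument needs no permutation lemma, no induction and no eigendecomposition. It also yields De Lathauwer's theorem and Kruskal's theorem for real third-order tensors.
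\end{abstract}

\section{Introduction}
A hyperspectral sensor records many spectral bands on a coarse spatial grid, while a multispectral sensor records a few bands on a fine grid. \emph{Hyperspectral super-resolution} (HSR) combines the two images, the HSI and the MSI, into a super-resolution image (SRI) with many bands on the fine grid. Since there are typically far fewer measurements than unknowns, the basic theoretical question is which models make the SRI identifiable.

The work in \cite{kanatsoulis} answered this question for the \emph{canonical polyadic decomposition} (CPD) model. Zhang, Fu, Huang and Wang \cite{zhang} then answered it for the \emph{block-term decomposition} (BTD) model, whose factors are the abundance maps and spectral signatures of the materials in the scene \cite{qian}; see also the journal version \cite{ding}. The proof in \cite{zhang} has two stages: the abundance maps are identified from the MSI, and the signatures are then read off from the HSI. The second stage is a linear system. The difficulty lies in the first, for which \cite{zhang} quotes a theorem of De Lathauwer \cite{dl2}. That theorem comes from a theory built on Kruskal's permutation lemma \cite{kruskal} and its extension to partitioned matrices \cite{dl1}.

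In this work, we give a direct proof that includes the first stage. We fix one abundance map of a competing decomposition and form two combinations of the MSI bands. The first shows that a certain group of competing maps has the same row and column spaces as a group of true maps. The second expresses the fixed map through true maps, up to an error confined to those spaces. A rank count then shows that the error is zero and that only one true map occurs.

\section{Preliminaries and Prior Work}
\subsection{Matrix and Tensor Algebra}
For a matrix $\MS$ and a vector $\vc$, the tensor $\MS\circ\vc$ has $\vc(i)\MS$ as its $i$th frontal slab. We write $x_+=\max(x,0)$. For a partitioned matrix $\MA=[\MA_1,\ldots,\MA_R]$ and an index set $V$, the submatrix formed by the blocks $\MA_r$ with $r\in V$ is denoted by $\MA_V$.

Our main tool is Sylvester's inequality in the form
\begin{equation}\label{eq:sylvester}
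\rank(\MX\MG\MZ\T)\ge\rank\MG-\dim\ker\MX-\dim\ker\MZ .
\end{equation}
It holds because a linear map lowers the dimension of a subspace by at most the dimension of its kernel. We also use the fact that the zero set of a nonzero real polynomial has Lebesgue measure zero.

\subsection{Block-Term Decomposition (BTD)}
A BTD of $\tX\in\R^{I\times J\times K}$ in rank-$(L,L,1)$ terms is an expression
\begin{equation}\label{eq:btd}
\tX=\sum_{r=1}^R\MS_r\circ\vc_r,\qquad \MS_r=\MA_r\MB_r\T,
\end{equation}
with $\MA_r\in\R^{I\times L}$, $\MB_r\in\R^{J\times L}$ and $\vc_r\in\R^K$. We collect the factors in $\MA$, $\MB$ and $\MC$. The decomposition is \emph{essentially unique} if every triple $(\wh\MA,\wh\MB,\wh\MC)$ of the same sizes that produces the same data satisfies
\begin{equation}\label{eq:unique}
\wh\MS_j:=\wh\MA_j\wh\MB_j\T=\lambda_j\MS_{\pi(j)},\qquad \wh\vc_j=\lambda_j^{-1}\vc_{\pi(j)},\qquad j=1,\ldots,R,
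\end{equation}
for a permutation $\pi$ and nonzero scalars $\lambda_j$. No genericity, rank or sign assumption is placed on the competing triple. The result quoted in \cite{zhang} is the following. We state it for comparison only and do not use it.

\begin{Theorem}[\cite{dl2}]\label{thm:dl}
Let $(\MA,\MB,\MC)$ have an absolutely continuous joint distribution. If $IJ\ge L^2R$ and
$\min(\lfloor I/L\rfloor,R)+\min(\lfloor J/L\rfloor,R)+\min(K,R)\ge 2R+2$,
then \eqref{eq:btd} is essentially unique with probability one.
\end{Theorem}

For $L=1$ this is the generic form of Kruskal's theorem \cite{kruskal}, which has been reproved several times. The proofs in \cite{stegeman,landsberg} shorten Kruskal's argument and keep the permutation lemma. Rhodes \cite{rhodes} uses simultaneous diagonalization and induction on $R$. Lovitz and Petrov \cite{lp} obtain a stronger theorem from ear decompositions of matroids. Very recently, Taveira Blomenhofer and Lovitz \cite{bl} gave a geometric proof. It compares the components of a variety of low-rank slab combinations, recovers each factor by a counting lemma and a descending induction, and finally aligns the three modes. Algorithmic proofs appear in \cite{bss,sivan}. These CPD results do not apply directly when $L>1$, since the splitting of a block into rank-one terms is never unique.

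\section{Signal Model and Background}
We work with the model of \cite{zhang}. The SRI is
\[
\tY_S=\sum_{r=1}^R\MS_r\circ\vc_r\in\R^{I_M\times J_M\times K_H},\qquad \MS_r=\MA_r\MB_r\T,
\]
where $\MA_r\in\R^{I_M\times L}$ and $\MB_r\in\R^{J_M\times L}$. Here $\MS_r$ is the abundance map of material $r$ and $\vc_r$ is its signature. The observed HSI and MSI are
\begin{equation}\label{eq:model}
\tY_H=\sum_{r=1}^R(\MP_1\MS_r\MP_2\T)\circ\vc_r,\qquad
\tY_M=\sum_{r=1}^R\MS_r\circ(\MP_3\vc_r).
\end{equation}
The degradation matrices $\MP_1\in\R^{I_H\times I_M}$, $\MP_2\in\R^{J_H\times J_M}$ and $\MP_3\in\R^{K_M\times K_H}$ are fixed, known and of full row rank.

The full row rank assumption is implicit in \cite{zhang} and explicit in \cite[Theorem~1]{ding}. Some such assumption is necessary: if $\MP_1=\mathbf 0$, then any vector of $\ker\MP_3$ can be added to a signature without changing the data.

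\section{Proposed Approach}
\subsection{Identifiability}
The intuition is as follows. By combining $k$ bands of the MSI, one can cancel $k-1$ terms of a competing decomposition and leave only $m=R-k+1$. Under the Kruskal-type inequality, a combination of more than $m$ true maps has rank at least $(m+1)L$, so exactly $m$ true terms are left as well. We then let one cancelled term back in. It adds at most $L$ to the rank, and this leaves room for one true map and nothing else. This leads to the main theorem of \cite{zhang}.

\begin{Theorem}[{\cite[Theorem 2]{zhang}}]\label{thm:main}
In the model \eqref{eq:model}, let $(\MA,\MB,\MC)$ have an absolutely continuous joint distribution. Suppose that $I_HJ_H\ge R$ and
\begin{equation}\label{eq:kruskal}
\min\left(\left\lfloor\frac{I_M}{L}\right\rfloor,R\right)+\min\left(\left\lfloor\frac{J_M}{L}\right\rfloor,R\right)+\min(K_M,R)\ge 2R+2 .
\end{equation}
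Then, with probability one, every triple $(\wh\MA,\wh\MB,\wh\MC)$ of the same sizes that produces $\tY_H$ and $\tY_M$ satisfies \eqref{eq:unique}. In particular, it produces $\tY_S$.
\end{Theorem}

The complete proof is in Appendix~\ref{app:main}. The statement in \cite{zhang} also lists the condition $I_MJ_M\ge L^2R$, which our proof does not need.

Randomness serves only to secure three linear independence properties, so the proof also gives a deterministic statement about a single tensor.

\begin{Corollary}\label{cor:det}
Let $a,b,k\le R$ be positive integers with $a+b+k\ge 2R+2$. Suppose that any $a$ blocks of $\MA$, any $b$ blocks of $\MB$, and any $k$ columns of $\MC$ form matrices of full column rank. Then \eqref{eq:btd} is essentially unique.
\end{Corollary}

The short deduction is in Appendix~\ref{app:det}. For generic factors, Corollary~\ref{cor:det} gives Theorem~\ref{thm:dl}. For $L=1$, it is Kruskal's theorem over $\R$. Under the same hypotheses, \cite[Lemma~4.2]{dl2}, as restated in \cite[Theorem~1.8]{ddl}, gives uniqueness of $\MC$, and of the whole decomposition when $\MC$ has full column rank.

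\subsection{Relation to Earlier Proofs}
Several ingredients of Appendix~\ref{app:main} are known. Bounding the number of active terms in a slab combination by Sylvester's inequality (Step~1) is the standard opening of Kruskal-type proofs \cite{kruskal,stegeman,dl2}. Cancelling terms of the competing decomposition and comparing column spaces at a tight rank bound (Step~2) both occur in \cite{rhodes}. The independence of the competing third-mode vectors is obtained in a similar way in \cite{bl}. The use of the HSI (Step~4) is that of \cite{zhang}.

The simplification comes from Step~3, which we have not seen elsewhere. The proofs in \cite{kruskal,stegeman,landsberg,bl} retain from each slab combination only the number of active terms. They must then assemble this information over many combinations to identify one factor matrix, and afterwards deal with the other two. We retain the row and column spaces of a single combination, and apply \eqref{eq:sylvester} again with a middle matrix that need not be diagonal. This identifies an entire map $\MA_r\MB_r\T$ at once. There is thus nothing to assemble and there are no modes to align, and the argument is the same for every $L$.

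\section{Conclusions}
In this work, we gave a self-contained proof of the identifiability of the coupled BTD model for HSR. Two band combinations and one rank inequality replace the tensor uniqueness theory on which the original proof depends. Like the original theorem, the result concerns noiseless data. A natural next question is whether replacing ranks by singular values in the same argument gives useful error bounds under noise.

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Let $a,b,k$ be the three minima in \eqref{eq:kruskal}, in that order, and put $m=R-k+1$. Since $a,b,k\le R$, we have
\begin{equation}\label{eq:numbers}
k\ge2,\qquad m\ge1,\qquad a+b\ge R+m+1,\qquad a,b\ge m+1 .
\end{equation}
Let $\vd_r\in\R^k$ consist of the first $k$ entries of $\MP_3\vc_r$. The following hold almost surely:
\begin{itemize}
\item[(G1)] any $a$ blocks of $\MA$, and any $b$ blocks of $\MB$, form a matrix of full column rank;
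\item[(G2)] any $k$ of the vectors $\vd_r$ are linearly independent;
\item[(G3)] the $R$ matrices $\MP_1\MS_r\MP_2\T$ are linearly independent.
\end{itemize}
Indeed, these are finitely many conditions $\det(\MM\T\MM)\neq0$ with $\MM$ polynomial in the factors, so it suffices that each holds for some choice of the factors. For (G1), this follows from $aL\le I_M$ and $bL\le J_M$. Since the $\MP_i$ are onto, the $\vd_r$ can take any values, and the $\MP_1\MS_r\MP_2\T$ can be made $R\le I_HJ_H$ distinct standard basis matrices. This settles (G2) and (G3). The rest of the proof is deterministic.

\medskip\noindent\textbf{Step 1: A rank bound.}
For every set $V$ of $s$ indices and every $\MG\in\R^{sL\times sL}$,
\begin{equation}\label{eq:loss}
\rank(\MA_V\MG\MB_V\T)\ge\rank\MG-(s-m-1)_+L .
\end{equation}
By (G1), the kernels of $\MA_V$ and $\MB_V$ have dimensions at most $(s-a)_+L$ and $(s-b)_+L$. In view of \eqref{eq:sylvester}, we need only check that $(s-a)_++(s-b)_+\le(s-m-1)_+$. If at most one summand is positive, this follows from $a,b\ge m+1$. Otherwise the sum is $2s-a-b\le 2s-R-m-1\le s-m-1$.

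Taking $\MG$ diagonal and invertible in \eqref{eq:loss} gives
\begin{equation}\label{eq:support}
\rank\sum_{r\in V}\alpha_r\MS_r\ge\min(|V|,m+1)\,L\qquad\text{if all }\alpha_r\ne0 .
\end{equation}

\medskip\noindent\textbf{Step 2: The first band combination.}
Let $(\wh\MA,\wh\MB,\wh\MC)$ produce the same data, and define $\wh\MS_j$ and $\wh\vd_j$ accordingly. Combining the first $k$ bands of the MSI with weights $\vx\in\R^k$ gives
\[
\MY(\vx):=\sum_{r=1}^R(\vx\T\vd_r)\MS_r=\sum_{j=1}^R(\vx\T\wh\vd_j)\wh\MS_j .
\]
If $\vx\ne\mathbf 0$, then by (G2) at least $m$ of the numbers $\vx\T\vd_r$ are nonzero, so $\rank\MY(\vx)\ge mL$ by \eqref{eq:support}. Hence no nonzero $\vx$ is orthogonal to all of $\wh\vd_1,\ldots,\wh\vd_k$, as that would leave only $m-1$ terms of rank at most $L$ on the right. These $k$ vectors are therefore a basis of $\R^k$. Let $\vv$ and $\vw$ be the first and last vectors of the dual basis. They are independent because $k\ge2$, and
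\begin{equation}\label{eq:two}
\MY(\vw)=\wh\MS_k+\sum_{j>k}(\vw\T\wh\vd_j)\wh\MS_j,\qquad
\MY(\vv)=\wh\MS_1+\sum_{j>k}(\vv\T\wh\vd_j)\wh\MS_j .
\end{equation}

The first expression has $m$ terms, so $\rank\MY(\vw)=mL$. By \eqref{eq:support}, the set $U=\{r:\vw\T\vd_r\ne0\}$ then has exactly $m$ elements. The column space of $\MY(\vw)$ lies in that of $\MA_U$ and in that of $[\wh\MA_k,\ldots,\wh\MA_R]$. Both matrices have only $mL$ columns, so the three spaces are equal. The same holds for $\MY(\vw)\T$, $\MB_U$ and $[\wh\MB_k,\ldots,\wh\MB_R]$. Consequently, there are matrices $\MH_j\in\R^{mL\times mL}$ such that
\begin{equation}\label{eq:corner}
\wh\MS_j=\MA_U\MH_j\MB_U\T\qquad\text{for all }j\ge k .
\end{equation}

\medskip\noindent\textbf{Step 3: The second band combination.}
Let $T=\{r\notin U:\vv\T\vd_r\ne0\}$ and $t=|T|$. The $k-1$ vectors $\vd_r$ with $r\notin U$ are independent, so only multiples of $\vw$ are orthogonal to all of them. Thus $t\ge1$.

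Solve the second equation of \eqref{eq:two} for $\wh\MS_1$, and expand $\MY(\vv)$ in the true maps. The true maps indexed by $U$ and the competing maps in \eqref{eq:corner} can be collected into one term:
\begin{equation}\label{eq:key}
\wh\MS_1=\MA_U\MH\MB_U\T+\sum_{r\in T}(\vv\T\vd_r)\MS_r
\end{equation}
for some $\MH\in\R^{mL\times mL}$. Apply \eqref{eq:loss} with $V=U\cup T$, so that $s=m+t$, and with the block diagonal $\MG$ whose blocks are $\MH$ and $(\vv\T\vd_r)\mathbf I_L$ for $r\in T$. We obtain
\[
L\ \ge\ \rank\wh\MS_1\ \ge\ (\rank\MH+tL)-(t-1)L\ =\ \rank\MH+L .
\]
Hence $\MH=\mathbf 0$. Now \eqref{eq:key} and \eqref{eq:support} give $\min(t,m+1)\le1$, so $t=1$. That is, $\wh\MS_1$ is a nonzero multiple of a true map.

\medskip\noindent\textbf{Step 4: The signatures.}
Any competing term can be numbered first. So $\wh\MS_j=\lambda_j\MS_{\pi(j)}$ for every $j$, where $\lambda_j\ne0$ and $\pi$ is some map from $\{1,\ldots,R\}$ to itself. Substituting this into the HSI equation in \eqref{eq:model} and using (G3), we get
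\[
\vc_r=\sum_{j:\,\pi(j)=r}\lambda_j\wh\vc_j,\qquad r=1,\ldots,R .
\]
By (G2), no $\vc_r$ is zero, so none of these sums is empty. Therefore $\pi$ is onto, hence a permutation, and $\wh\vc_j=\lambda_j^{-1}\vc_{\pi(j)}$. This is \eqref{eq:unique}. \hfill$\square$

\section{Proof of Corollary \ref{cor:det}}\label{app:det}
For each set $V$ of $k$ indices, $\MC_V$ has full column rank, so $\det(\MQ\MC_V)$ is a nonzero polynomial in $\MQ\in\R^{k\times K}$. Choose $\MQ$ at which none of these polynomials vanishes. Take $\MP_3=\MQ$, and let $\MP_1$ and $\MP_2$ be identity matrices. Then \eqref{eq:numbers}, (G1) and (G2) hold for the given $a,b,k$. Step~1 uses only \eqref{eq:numbers} and (G1), and its conclusion \eqref{eq:support} shows that the $\MS_r$ are independent, which is (G3). Any competing decomposition of $\tX$ produces the same data \eqref{eq:model}, so Steps~2--4 give \eqref{eq:unique}. \hfill$\square$

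\end{document}
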